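# Exact Elasticity and Mind Change Complexity of External Contextual Languages with $q$ Contexts and $m$ Bases

Claude

*Autonomous unpublished manuscript*

**Summary.** External contextual languages of arbitrary dimension, with at most $q$ contexts and $m$ bases, are known to have finite elasticity and hence to be identifiable from positive data. We replace both statements by exact ordinal values, for every finite alphabet and all $q,m\ge1$. For $q\ge2$ and at least two letters, the optimal mind change bound is $\omega^{q+m-2}+\omega^2+(m-1)$. A computable, consistent learner attains it, and no learner does better, even in dimension one. The ordinal that measures elasticity can have a larger leading exponent.

## 1 Introduction

In Gold's model of language learning [7], a learner reads the sentences of an unknown language and must eventually settle on a correct grammar. A learnability theorem says that the learner revises its guess finitely often. It does not say how much revision is unavoidable.

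We answer this question for many-dimensional external contextual grammars [9]. These extend the contextual grammars of Marcus [11] and can express multiple agreement, crossed agreement and duplication. Let $\mathrm{Sec}(*,q,m)$ be the class of languages they generate with at most $q$ contexts, at most $m$ bases and any dimension. The main theorem of Becerra-Bonache [3, Theorem 5] states that this class has finite elasticity and is therefore identifiable in the limit from positive data.

Each half of that theorem has an ordinal measure, and we determine both, for every finite alphabet and all $q,m\ge1$. For example, take one base, $q\ge2$ contexts and at least two letters. The elasticity is then $\omega^q+1$, while the optimal mind change bound is $\omega^{q-1}+\omega^2$. For $q\ge3$, a consistent learner can attain this bound only by sometimes guessing words outside the target.

After fixing notation (Section 2), we define the two measures and discuss earlier work (Section 3). We then describe the grammars (Section 4) and prove the main theorem (Section 5). Section 6 states some remaining questions.

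## 2 Preliminaries

Throughout, $\Sigma$ is a finite nonempty alphabet, $\lambda$ is the empty word, $|w|$ is the length of $w$, and $\mathbb N=\{0,1,\dots\}$. We put $I_k=\{0,\dots,k-1\}$.

Ordinals below $\omega^\omega$ are written in Cantor normal form. The symbol $+$ is ordinary ordinal addition, so $\omega+\omega^2=\omega^2$. The natural sum $\oplus$ adds normal forms coefficientwise. It is strictly increasing in each argument, and the ordinals below $\omega^k$ are closed under it.

A *tree* is a nonempty prefix-closed set of finite sequences. In a tree without infinite branches, the *rank* of a node is the least ordinal above the ranks of its children. The rank of the tree is that of the empty sequence. The *continuations* of a node $\sigma$ are the sequences $\tau$ such that $\sigma\tau$ is a node. They form a tree whose rank is that of $\sigma$. Any ordinal labelling that strictly decreases from parent to child bounds the ranks from above.

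**Lemma 1.** *Let $T$ be a tree without infinite branches.*

*(a) If $T'\subseteq T$ is a tree and all nodes outside $T'$ have rank less than $\alpha$, then $\operatorname{rank}T\le\alpha+\operatorname{rank}T'$.*

*(b) Suppose some nonempty nodes are marked, at most $K$ on each branch. Suppose that, for every node, the tree of its continuations that meet no further mark has rank less than $\alpha$. Then $\operatorname{rank}T<\alpha\cdot(K+1)$.*

*Proof.* For (a), label each node of $T'$ by $\alpha$ plus its rank in $T'$, and each other node by its rank in $T$.

For (b), use induction on $K$, the case $K=0$ being immediate. Let $T'$ consist of the nodes with no marked prefix. By induction, all other nodes have rank less than $\alpha\cdot K$. Since $\operatorname{rank}T'<\alpha$, part (a) gives the claim. ∎

## 3 Finite Elasticity and Mind Changes

Finite elasticity is a sufficient condition for identifying an indexed family of recursive languages from positive data [12, 16]. We measure it by a variant of Akama's order type of a set system [1].

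**Definition 1.** A sequence $(w_1,\dots,w_k)$ is *elastic* for a class $\mathcal L$ if, for each $i$, some language of $\mathcal L$ contains $w_1,\dots,w_{i-1}$ but not $w_i$. The class has *finite elasticity* if the tree of elastic sequences has no infinite branch. Its *elasticity* $\varepsilon(\mathcal L)$ is the rank of this tree.

A *text* for a nonempty language is an infinite sequence listing exactly its words, possibly with repetitions. A *learner* maps initial segments of texts to descriptions of languages, and may abstain before its first guess. It is *consistent* if it always guesses a language containing the words read so far. The next notion is due to Freivalds and Smith [6].

**Definition 2.** A learner identifies $\mathcal L$ with *mind change bound* $\alpha$ if there is an ordinal-valued function on initial segments, its *counter*, such that on every text for every $L\in\mathcal L$:

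1. the guesses converge to a description of $L$;
2. the counter is at most $\alpha$ and never increases;
3. the counter strictly decreases whenever a guess is changed.

We write $\mu(\mathcal L)$ for the least bound attained by a computable learner with a computable counter.

Jain and Sharma [8] obtained bounds of the form $\omega^n$ for unions of pattern languages and for Shinohara's length-bounded elementary formal systems [15]; see also [2]. Luo and Schulte [10] characterized the bounds attainable without a computability requirement.

For external contextual grammars with one base, Oates, Armstrong, Becerra-Bonache and Atamas [13] gave a polynomial-time inference algorithm. Becerra-Bonache, Case, Jain and Stephan [4] proved iterative learnability in polynomial time for each number of contexts, using a suitable hypothesis space. Those results concern time and memory. To our knowledge, the values of $\varepsilon$ and $\mu$ for $\mathrm{Sec}(*,q,m)$ have not been determined before.

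## 4 External Contextual Grammars of Unbounded Dimension

**Definition 3.** A *$p$-dimensional external contextual grammar* $G$ has a nonempty finite set of *bases* $(x_1,\dots,x_p)$ and a finite set of *contexts* $[(u_1,v_1),\dots,(u_p,v_p)]$, with entries in $\Sigma^*$. Applying this context to $(x_1,\dots,x_p)$ gives $(u_1x_1v_1,\dots,u_px_pv_p)$. The language $L(G)$ consists of the words $y_1\cdots y_p$ such that $(y_1,\dots,y_p)$ is obtained from a base by zero or more applications.

Fix $q,m\ge1$. From now on, a *grammar* has at most $q$ contexts and at most $m$ bases. Let $\mathcal G$ be the set of all grammars. Their languages form $\mathrm{Sec}(*,q,m)$, and those of dimension at most $p$ give $\mathrm{Sec}(p,q,m)$. All these languages are nonempty.

A *rule* is a base or a context, and its *length* is its total number of letters. Contexts of length zero are useless and are excluded. A grammar with $q+m$ rules is *full*.

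We identify grammars that differ only by coordinates in which every rule is empty. The set $\mathcal G_n$ of grammars whose rules have length at most $n$ is then finite and computable, since at most $(q+m)n$ coordinates contain a letter. Membership in $L(G)$ is decidable, because every application adds a letter.

Write $H\le G$ if $H$ is obtained from $G$ by deleting zero or more rules. This implies $L(H)\subseteq L(G)$. If $G$ generates a word of length at most $n$, let $G[n]\in\mathcal G_n$ consist of its rules of length at most $n$. Then $G[n]$ generates all words of $L(G)$ of length at most $n$.

For $W\subseteq\Sigma^*$ and $\mathcal K\subseteq\mathcal G$, let $T(W,\mathcal K)$ be the tree of sequences of words from $W$ that are elastic for the languages of $\mathcal K$. A grammar that generates $w_1,\dots,w_{i-1}$ but not $w_i$ is a *witness* for $w_i$. These trees have no infinite branches, by [3] or by Lemma 2 below. Their ranks are denoted by $r(W,\mathcal K)$. The terms of an elastic sequence are distinct, so $r(W,\mathcal K)$ is finite when $W$ is.

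Let $\mathcal G(S)$ be the set of grammars generating every word of $S$. If an elastic sequence has set of terms $S$, its continuations in $T(\Sigma^*,\mathcal G)$ form $T(\Sigma^*,\mathcal G(S))$.

We now put the rule-counting argument of [3, 15] in ordinal form, in the spirit of [8]. A finite set $F\subseteq\mathcal G$ is a *frontier* for $\mathcal K$ if every $G\in\mathcal K$ has some $H\in F$ with $H\le G$. If $S$ is finite and nonempty, with maximum word length $n$, then
$$F_S=\mathcal G_n\cap\mathcal G(S)$$
is a frontier for $\mathcal G(S)$.

For a word $w$, define $F\cdot w$ as follows. Keep the members of $F$ that generate $w$. Replace every other member $H$ by all grammars $H'\ge H$ that generate $w$ and whose additional rules have length at most $|w|$. This set is finite and computable. If $F$ is a frontier for $\mathcal K$, then $F\cdot w$ is a frontier for $\mathcal K\cap\mathcal G(\{w\})$. Indeed, if $H\le G$ misses $w\in L(G)$, add to $H$ the rules of $G$ of length at most $|w|$.

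Let $s(H)$ be $q+m$ minus the number of rules of $H$, and put
$$\Omega(F)=\bigoplus_{H\in F}\omega^{s(H)},\qquad \Omega'(F)=\bigoplus_{H\in F,\ s(H)>0}\omega^{s(H)}.$$
Every replacement of $H$ has more rules than $H$. Hence $\Omega(F\cdot w)<\Omega(F)$ if some member misses $w$. Likewise, $\Omega'(F\cdot w)<\Omega'(F)$ if some non-full member misses $w$.

**Lemma 2.** *Let $k\le q+m$. If $\mathcal K$ has a frontier $F$ whose members all have at least $k$ rules, then $T(\Sigma^*,\mathcal K)$ has no infinite branch and $r(\Sigma^*,\mathcal K)<\omega^{q+m-k+1}$.*

*Proof.* Label $(w_1,\dots,w_i)$ by $\Omega(F\cdot w_1\cdots w_i)$, where the words are processed one at a time. A witness for $w_i$ extends a member of the preceding frontier, and that member misses $w_i$. So the labels decrease. Finally, $\Omega(F)<\omega^{q+m-k+1}$. ∎

Applying Lemma 2 to $\mathcal G(\{w_1\})$ recovers finite elasticity.

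**Remark 4.1.** A learner can start from $F_{\{w_1\}}$, update the frontier with each word, and guess the intersection of its languages. It is consistent, and its guesses are always subsets of the target. Its mind change bound is $\omega^{q+m-1}$: after two distinct words, every member has at least two rules, and $\Omega$ serves as the counter. We shall see that this bound is not optimal when $q+m\ge4$.

The next lemma is the usual natural-sum argument from the theory of well partial orders [5].

**Lemma 3.** *Let $T$ be a tree and let $(W_j,\mathcal K_j)$ be finitely many pairs with $r(W_j,\mathcal K_j)<\omega^k$. Suppose that for every node $\sigma w$ there is a $j$ such that $w\in W_j$ and $w$ has a witness in $\mathcal K_j$. Then $\operatorname{rank}T<\omega^k$.*

*Proof.* Give each term the least suitable $j$ as its colour. The terms of colour $j$ form a node of $T(W_j,\mathcal K_j)$. The natural sum of the ranks of these nodes is less than $\omega^k$, and it decreases whenever a term is appended. ∎

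## 5 The Case of $q$ Contexts and $m$ Bases

**Theorem 1.** *Let $\Sigma$ be a finite alphabet and let $q,m\ge1$. The class $\mathrm{Sec}(*,q,m)$ has the following mind change complexity $\mu$ and elasticity $\varepsilon$.*

| Parameters | Letters | $\mu$ | $\varepsilon$ |
|---|---|---|---|
| $q=1,\ m=1$ | any number | $\omega$ | $\omega+1$ |
| $q=1,\ m\ge2$ | any number | $\omega^2+(m-2)$ | $\omega^2+(m-1)$ |
| $q\ge2$ | one | $\omega^2+(m-1)$ | $\omega^2+m$ |
| $q\ge2,\ m=1$ | at least two | $\omega^{q-1}+\omega^2$ | $\omega^q+1$ |
| $q\ge2,\ m\ge2$ | at least two | $\omega^{q+m-2}+\omega^2+(m-1)$ | $\omega^{q+m-2}+\omega^{q+1}+(m-1)$ |

*The bound $\mu$ is attained by a computable, consistent learner that outputs grammars of $\mathcal G$ and has a computable counter. No learner, computable or not, identifies $\mathrm{Sec}(1,q,m)$ with a smaller bound. In particular, $\mathrm{Sec}(p,q,m)$ has the same mind change complexity for every $p\ge1$.*

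The upper bounds are proved in Sections 5.1–5.3 and the lower bounds in Section 5.4. We write $e=q+m-2$.

### 5.1 Properties of loops

A *loop* is the language of a grammar with exactly one base and one context. The length of the context is its *step*. A loop has at most one word of each length. Only finitely many loops contain two given distinct words, since their bases and contexts are no longer than the longer word.

We first show that a grammar can be pumped along a loop with a period independent of the bases. The proof uses a decomposition into cycles, as in proofs of Parikh's theorem [14].

**Lemma 4.** *There are computable functions $D(n)\ge1$ and $f(n,\ell)\ge\ell$, with $f$ increasing in $\ell$, that have the following property. Let $\Lambda$ be a loop with step at most $n$ and base length at most $\ell$. Let $G$ have one base, of length at most $\ell$, and contexts of length at most $n$. If $w,w'\in\Lambda$ satisfy*
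$$w\in L(G),\qquad f(n,\ell)<|w|\le|w'|,\qquad |w|\equiv|w'|\pmod{D(n)},$$
*then $w'\in L(G)$.*

*Proof.* Apart from its shortest word, $\Lambda$ consists of the words
$$\varphi(t)=v_0u_1^tv_1\cdots u_k^tv_k\qquad(t\ge0).$$
Here the $u_j$ are nonempty, and their total length is the step $c\le n$. Having omitted the shortest word, we may absorb one copy of $u_j$ into $v_j$. So $v_1,\dots,v_k$ are nonempty and $\sum_j|v_j|\le\ell+n$.

Form a directed labelled graph $A$ from a path spelling $v_0\cdots v_k$, by attaching a cycle spelling $u_j$ at the vertex between $v_{j-1}$ and $v_j$. The cycles are disjoint. The graph has at most $\ell+2n$ vertices, and each strongly connected component has at most $n$. A walk between the two ends of the path is determined by its *turn vector* in $\mathbb N^k$, which counts its turns around each cycle. The walk with vector $t\mathbf 1$, where $\mathbf 1=(1,\dots,1)$, spells $\varphi(t)$.

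Fix a derivation of $w=\varphi(t)$ in $G$. A *slot* is a side, left or right, of a coordinate at which some context writes a letter. There are at most $qn$ slots. Each slot writes a factor of $w$, growing outwards from a component of the base. At each time, the growing end of this factor is a position in $w$, and hence a vertex on the walk with vector $t\mathbf 1$. Call the tuple of these vertices the *configuration* at that time.

Let $\Gamma$ be the directed multigraph whose vertices are the configurations that occur, with one edge for each derivation step. An edge specifies a context and, for each slot, a walk in $A$ spelling what that context writes there. Along a walk in $\Gamma$ these pieces concatenate, in reverse order for left slots. Thus every walk in $\Gamma$ from the first configuration to the last gives a derivation in $G$, together with an end-to-end walk in $A$ spelling the derived word.

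Along a simple cycle $Z$ of $\Gamma$, each slot traces a closed walk in $A$. It therefore stays in one strongly connected component and makes a whole number of turns. Let $\gamma(Z)\in\mathbb N^k$ count the turns of all slots. The cycle $Z$ has at most $n^{qn}$ vertices, and each of its edges writes at most $n$ letters. Hence
$$\gamma(Z)\in\{0,\dots,n^{qn+1}\}^k.$$
This range does not depend on $\ell$.

Split the edges of the original derivation into a simple path and simple cycles $Z_1,\dots,Z_s$. The base and the simple path together write at most
$$E=\ell+n(\ell+2n)^{qn}$$
letters. Consequently, every entry of $t\mathbf 1-\sum_i\gamma(Z_i)$ lies between $0$ and $E$.

By Farkas' lemma over the rationals, every finite $V\subseteq\mathbb N^k$ satisfies one of the following:

1. for some integer $d\ge1$, the vector $d\mathbf 1$ is a sum of members of $V$, with repetitions allowed;
2. some integer vector $y$ has $y\cdot\mathbf 1\ge1$ and $y\cdot\gamma\le0$ for all $\gamma\in V$.

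For given $n$, find such a $d$ or $y$ by search for every $k\le n$ and every $V\subseteq\{0,\dots,n^{qn+1}\}^k$. Let $d(n)$ be a positive common multiple of the numbers found. Let $Y(n)\ge1$ bound the $1$-norms of the vectors found. Put
$$D(n)=n!\,d(n),\qquad f(n,\ell)=\ell+n+nY(n)E.$$

Take $V=\{\gamma(Z_1),\dots,\gamma(Z_s)\}$. If a vector $y$ was found for $V$, then
$$t\le y\cdot t\mathbf 1\le y\cdot\Big(t\mathbf 1-\sum_i\gamma(Z_i)\Big)\le Y(n)E.$$
This gives $|w|\le\ell+n+nt\le f(n,\ell)$, contrary to the hypothesis. So $d(n)\mathbf 1$ is a sum of members of $V$.

The original derivation visits every vertex of $\Gamma$, so we may insert any number of further copies of the cycles $Z_i$. It follows that $\varphi(t+j\,d(n))\in L(G)$ for all $j\ge0$. Finally, write $w'=\varphi(t')$. Since $n!\,d(n)$ divides $c(t'-t)$ and $c$ divides $n!$, the number $t'-t\ge0$ is a multiple of $d(n)$. ∎

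Call $(y_1,\dots,y_K)$ *$n$-fast* if, for every $i\ge2$:

- $|y_i|>f(n,|y_{i-1}|)$;
- $y_i$ has a witness all of whose contexts have length at most $n$.

Every subsequence of an $n$-fast sequence is $n$-fast.

**Lemma 5.** *Let $n\ge1$.*

*(a) An $n$-fast sequence in a loop of step at most $n$ has at most $(m+1)D(n)$ terms.*

*(b) If $q=1$, every $n$-fast sequence has at most $m(m+1)D(n)+1$ terms.*

*Proof.* (a) Otherwise, $m+2$ terms have lengths congruent modulo $D(n)$. Let $y$ be the last of them and $G$ its witness. Two of the other $m+1$ terms, say $y_i$ and $y_j$ with $i<j$, are derived from the same base of $G$. This base and the base of the loop have length at most $|y_i|$, and $|y_j|>f(n,|y_i|)$. Lemma 4 gives $y\in L(G)$, a contradiction.

(b) The witness for the last term shows that the earlier terms lie in at most $m$ loops of step at most $n$. Apply (a) to each loop. ∎

Let $\mathcal K(j,n)$ be the set of grammars with at least $j$ contexts of length at most $n$.

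**Lemma 6.** *Let $n\ge1$.*

*(a) For every loop $\Lambda$ and $1\le j\le q+1$, we have $r(\Lambda,\mathcal K(j,n))<\omega^{q-j+2}$.*

*(b) If $q=1$ or $|\Sigma|=1$, then $r(\Sigma^*,\mathcal K(1,n))<\omega^2$.*

*Proof.* (a) We use downward induction on $j$, for all $n$ at once. For $j=q+1$ the set of grammars is empty and the rank is $0$. Let $j\le q$. Increasing $n$ only enlarges the tree, so assume that $n$ is at least the step of $\Lambda$.

Read a sequence from left to right, keeping a number $h$, initially $n$. Mark a term $w$ if $|w|>h$ and $w$ has a witness in $\mathcal K(j,n)\setminus\mathcal K(j+1,h)$. After marking $w$, set $h=f(n,|w|)$.

Such a witness has no context with length in $(n,h]$, and the earlier marked terms have length at most $h$. It therefore still generates those terms after its contexts longer than $n$ are deleted. So the marked terms form an $n$-fast sequence, and there are at most $(m+1)D(n)$ of them.

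In a continuation without marks, $h$ is constant. Each term either has length at most $h$ or has a witness in $\mathcal K(j+1,h)$. By induction and Lemma 3, the tree of these continuations has rank less than $\omega^{q-j+1}$. Now apply Lemma 1(b).

(b) If $q=1$, mark every term longer than $h$, updating $h$ as above. Lemma 5(b) bounds the number of marks.

If $|\Sigma|=1$, mark the first term in each residue class of lengths modulo $n!$. There are at most $n!$ marks. Every language of $\mathcal K(1,n)$ is closed under adding $n!$ letters. Hence an unmarked term is shorter than the marked term of its class.

In both cases, the unmarked continuations of a given node use only finitely many words. Lemma 1(b) applies with $\alpha=\omega$. ∎

### 5.2 Elasticity of $\mathrm{Sec}(*,q,m)$

If all elastic sequences of length $k$ have rank less than $\alpha$, then $\varepsilon\le\alpha+(k-1)$. Let $S$ be the set of terms of such a sequence and $n$ its maximum word length. Its rank is $r(\Sigma^*,\mathcal G(S))$.

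*One base.* Take $k=2$. Every member of $F_S$ has at least two rules. By Lemma 2 the rank is less than $\omega^q$, so $\varepsilon\le\omega^q+1$.

*One letter.* Take $k=m+1$. Some word of $S$ needs a context, so $\mathcal G(S)\subseteq\mathcal K(1,n)$. Lemma 6(b) gives $\varepsilon\le\omega^2+m$.

*At least two bases.* Take $k=m\ge2$. Let $\mathcal A$ be the set of grammars with $m$ bases of length at most $n$. Then
$$\mathcal G(S)\subseteq\mathcal A\cup\mathcal K(1,n).$$
The set $\mathcal A\cap\mathcal G_n$ is a frontier for $\mathcal A$, so $r(\Sigma^*,\mathcal A)<\omega^{q+1}$ by Lemma 2.

If $q=1$, Lemmas 3 and 6(b) give a rank below $\omega^2$. Hence $\varepsilon\le\omega^2+(m-1)$.

If $q\ge2$, let $W$ be the union of the finitely many loops containing $S$. Lemmas 3 and 6(a) give $r(W,\mathcal G(S))<\omega^{q+1}$. Once a continuation contains a word outside $W$, the words seen are more than $m$ in number and lie in no single loop. Every grammar generating them has at least three rules. By Lemma 2, such a continuation has rank less than $\omega^e$. Lemma 1(a) yields
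$$r(\Sigma^*,\mathcal G(S))\le\omega^e+r(W,\mathcal G(S))<\omega^e+\omega^{q+1}.$$
Thus $\varepsilon\le\omega^e+\omega^{q+1}+(m-1)$.

These cases give all the upper bounds on $\varepsilon$ in Theorem 1.

### 5.3 Learnability with the optimal mind change bound

Put $k_0=m$ if $q\ge2$, and $k_0=\max(m-1,1)$ if $q=1$. In every row of Theorem 1, the claimed value of $\mu$ is $\alpha_0+(k_0-1)$ for a limit ordinal $\alpha_0$. Let $L=L(G)$ be the target and $S$ the set of words read so far.

**Stage 1.** While $|S|\le k_0$, output the one-dimensional grammar with bases $S$ and no contexts. The counter is $\alpha_0+(k_0-|S|)$. If this stage never ends, the learner succeeds.

In the later stages the learner keeps a number $h$, its *horizon*. At time $t$ it considers the members of $\mathcal G_h$ that generate all of $S$. It outputs the first of them, in a fixed order, whose set of words of length at most $t$ is minimal under inclusion.

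Let $N=|\mathcal G_h|$. While $h$ is fixed, the set of candidates shrinks at most $N$ times. The relation of inclusion up to length $t$ shrinks at most $N^2$ times. So there are at most $N+N^2$ mind changes. If $h$ remains fixed forever, the candidates eventually are the members whose languages contain $L$, and the relation eventually is true inclusion. The final guess is then correct, provided that $L(G[h])=L$.

We shall maintain a computable ordinal $\theta<\alpha_0$, of the form $\omega\cdot\beta$, that decreases whenever the horizon is reset. The counter is $\theta+j$. Here $j$ is set to $N+N^2$ whenever the horizon is set, and drops by one at every other mind change. It remains to specify $h$ and $\theta$, and to check that a candidate always exists and that $L(G[h])=L$ for the final horizon.

**Stage 2.** This stage is used only if $q\ge2$ and the first $m+1$ distinct words lie in a loop. It lasts as long as $S$ lies in a loop. Let $n$ be the maximum length of those first words. All relevant loops have grammars in $\mathcal G_n$, so the condition is decidable.

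Initially $h=n$. Whenever a new residue of word lengths modulo $n!$ appears, reset $h$ to the maximum length in $S$. If $R$ residues have not yet appeared, put
$$\theta=\begin{cases}\omega^e+\omega\cdot R&\text{if }|\Sigma|\ge2,\\ \omega\cdot R&\text{if }|\Sigma|=1.\end{cases}$$
A grammar for a loop containing $S$ is always a candidate.

Suppose this stage never ends, as is always the case over one letter. Since only finitely many loops are relevant, $L$ lies in one of them, say $\Lambda$. Also, $G$ has a context of length at most $n$, since it generates $m+1$ words that short.

Let $h$ be the final horizon, and let $w\in L$ be longer than $h$. Some word of $L$ of length at most $h$ has the same length residue as $w$. The grammar $G[h]$ generates this word. By repeating the short context, it also generates a word of length $|w|$. That word lies in $L\subseteq\Lambda$, so it equals $w$. Thus $L(G[h])=L$.

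**Stage 3.** The learner enters this stage when Stage 2 ends, or directly from Stage 1 if Stage 2 does not apply. Let $S_0$ be the current sample and $n$ its maximum length. Set $F=F_{S_0}$ and $h=n$.

A new word $w$ is a *trigger* if $|w|>h$ and some non-full member of $F$ misses $w$. At a trigger, replace $F$ by $F\cdot w$ and reset $h$ to $f(n,\ell)$, where $\ell$ is the greatest length read so far.

At all times $F\subseteq\mathcal G_h$, its members generate $S_0$ and all past triggers, and some $H\in F$ satisfies $H\le G$. We claim that $G[h]$ generates $S$. If $H$ is full, then $H=G=G[h]$. Otherwise, every word of $S$ longer than $h$ arrived after the horizon was last set and was not a trigger. It is therefore generated by $H\le G[h]$. The remaining words of $S$ are generated by $G[h]$ because they have length at most $h$.

So a candidate always exists, and $L(G[h])=L$ for the final horizon. We define $\theta$ in three cases.

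- *If $q\ge2$*, put $\theta=\Omega'(F)$, which decreases at every trigger. The set $S_0$ has more than $m$ words and lies in no loop, so every member of $F$ has at least three rules. Hence $\theta<\omega^e$. This is below $\alpha_0$ and below every value of $\theta$ used in Stage 2.

- *If $q=m=1$*, all members of $F$ are full. There are no triggers, and we put $\theta=0$.

- *If $q=1$ and $m\ge2$*, then $|S_0|=m$. Consider a non-full member that misses a trigger other than the first. It generates at least $m+1$ words, so it has a context. Being non-full, it has fewer than $m$ bases. Its context is therefore used for a word of $S_0$ and has length at most $n$. So the triggers form an $n$-fast sequence. By Lemma 5(b) there are at most $K=m(m+1)D(n)+1$ of them. After $i$ triggers, put $\theta=\omega\cdot(K-i)$.

The learner is computable and consistent, and it attains the upper bounds on $\mu$.

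### 5.4 Optimality of the bounds

A *chain on $W$* is a family of languages $L_\beta$ of the class, indexed by an initial segment of the ordinals, such that $L_\beta\cap W\subsetneq L_\gamma\cap W$ whenever $\gamma<\beta$. A *chain* is a chain on $\Sigma^*$. Part (a) of the next lemma is the standard adversary argument; compare [8, 10].

**Lemma 7.**

*(a) If a chain has last index $\alpha$, no learner identifies its members with a bound below $\alpha$.*

*(b) Given a chain on $W$, suppose that every elastic sequence with terms in $W$ has rank at least $\delta$ in $T(\Sigma^*,\mathcal G)$. Then every elastic sequence with terms in $L_\beta\cap W$ has rank at least $\delta+\beta$.*

*Proof.* (a) We show by induction on $\beta$ that the counter is at least $\beta$ whenever the learner guesses $L_\beta$ on data from $L_\beta$. For $\gamma<\beta$, extend the data to a text for $L_\gamma$. The learner eventually changes its guess to $L_\gamma$, and its counter is then at least $\gamma$. So the earlier counter exceeded $\gamma$. Now present a text for $L_\alpha$.

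(b) Again use induction. For $\gamma<\beta$, append a word of $(L_\gamma\setminus L_\beta)\cap W$. The result is elastic and has its terms in $L_\gamma\cap W$. So the original rank exceeds $\delta+\gamma$. ∎

In particular, a chain with last index $\alpha$ gives $\varepsilon\ge\alpha+1$. Below, $\mathbb N^k$ carries the lexicographic order, of type $\omega^k$.

**Chains over one letter.** Identify $a^t$ with $t$. All languages in this paragraph have one-dimensional grammars.

For $q=m=1$, take the sets $2^i\mathbb N$ for $i\in\mathbb N$, followed by $I_1$. The last index is $\omega$.

For $q=1$ and $m\ge2$, put $d=m2^i$ and take
$$\big(I_{m-1}\cup\{(2j+1)d\}\big)+2d\,\mathbb N,\qquad(i,j)\in\mathbb N^2.$$
Lowering $j$ strictly enlarges this set. The set is contained in $I_{m-1}+d\,\mathbb N$, which is a proper subset of every set with smaller $i$. Follow these sets by $I_{m-1},\dots,I_1$. The last index is $\omega^2+(m-2)$.

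For $q\ge2$, take
$$I_m+m2^i\big(2\mathbb N+(2j+3)\mathbb N\big),\qquad(i,j)\in\mathbb N^2.$$
Again, lowering $j$ strictly enlarges the set. It is contained in $I_m+m2^i\mathbb N$, which is a proper subset of every set with smaller $i$. Follow these sets by $I_m,\dots,I_1$. The last index is $\omega^2+(m-1)$.

This proves both lower bounds in the first three rows. From now on, $q\ge2$ and $a,b$ are distinct letters of $\Sigma$.

**A chain above $a^*$.** For $\nu\in\mathbb N^e$, start with $y_1=b$ and define
$$z_i=y_i^{\,2^{\nu_i}},\qquad y_{i+1}=z_ia\qquad(1\le i\le q-1),$$
$$s_i=y_ia^{\nu_i+1},\qquad y_{i+1}=y_ia^{\nu_i}z_1^2\qquad(q\le i\le e).$$
Put
$$X=\{a,z_1^2,\dots,z_{q-1}^2\},\qquad K_\nu=\big(\{\lambda\}\cup\{s_i:q\le i\le e\}\big)X^*.$$
Then $K_\nu\in\mathrm{Sec}(1,q,m)$, using the contexts $(\lambda,x)$ for $x\in X$, and $a^*\subsetneq K_\nu$.

First, $y_{e+1}\notin K_\nu$. Every nonempty word of $K_\nu$ begins with $a$, with some $z_i^2$, or with some $s_i$. Each $y_i$ begins with $b$ and is a prefix of $y_{e+1}$. For $i<q$, the word $y_{e+1}$ begins with $z_ia$, whereas $z_i^2$ begins with $z_ib$. For $i\ge q$, it begins with $y_ia^{\nu_i}b$, whereas $s_i=y_ia^{\nu_i}a$. So none of the required prefixes occurs.

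Second, if $\nu'<\nu$, then $K_\nu\cup\{y_{e+1}\}\subseteq K_{\nu'}$. Use primes for the objects defined from $\nu'$, and let $i$ be the first position where the tuples differ. Then $y_i'=y_i$, and the words $z_j,s_j$ with $j<i$ are unchanged.

- If $i<q$, then $z_i$ is a power of $(z_i')^2$. Also $a,z_1^2\in X'^*$. By induction, all words defined after $z_i$ lie in $X'^*$. Hence $K_\nu\cup\{y_{e+1}\}\subseteq X'^*$.
- If $i\ge q$, then $X'=X$ and $y_ia^{\nu_i}\in s_i'X^*$. Hence $y_{e+1}$ and all $s_j$ with $j\ge i$ lie in $s_i'X^*$.

The languages $K_\nu$ thus form a chain of type $\omega^e$. Follow it by the one-letter chain for $q\ge2$. The result is a chain in $\mathrm{Sec}(1,q,m)$ with last index $\omega^e+\omega^2+(m-1)$. Lemma 7(a) gives the remaining lower bounds on $\mu$.

**A chain on a loop.** Let $\Lambda=\{a^tb^t:t\ge0\}$. For $x\in\{a,b\}^*$, let $x^R$ be its reversal and $\bar x$ the result of exchanging $a$ and $b$. The map $\psi(x)=x^R\bar x$ is injective and satisfies $\psi(xy)=y^R\psi(x)\bar y$. So $\psi(K_\nu)$ is generated from the images of the bases of $K_\nu$ by the contexts $(x^R,\bar x)$, $x\in X$.

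The languages $\psi(K_\nu)$ form a chain of type $\omega^e$, and all contain $\psi(a^*)=\Lambda$. By Lemma 7(b), every elastic sequence with terms in $\Lambda$ has rank at least $\omega^e$.

We now build a chain on $\Lambda$, identifying $a^tb^t$ with $t$. Let $\pi_1,\dots,\pi_q$ be distinct primes with product $P$, and put $k_1=\max(m-1,1)$. Let $\nu$ range over $\mathbb N^q$ if $m=1$, and over $\mathbb N^{q+1}$ if $m\ge2$. For $1\le i\le q$, put
$$Q_i=m\,\pi_1^{\nu_1}\cdots\pi_i^{\nu_i},\qquad R_i=\pi_iQ_i.$$
Consider the following grammar of dimension $q+1$, in which all unspecified entries are empty.

- Its $i$-th context has $(a^{R_i},b^{R_i})$ in coordinate $i$.
- For each $j\in I_{k_1}$, it has a base with $a^jb^j$ in coordinate $q+1$.
- If $m\ge2$, it has one more base, with $a^\tau b^\tau$ in coordinate $q$, where $\tau=Q_q\big(1+P(\nu_{q+1}+1)\big)$.

Every coordinate of a derived tuple belongs to $\Lambda$. Their concatenation belongs to $\Lambda$ exactly when at most one is nonempty. The language therefore meets $\Lambda$ in
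$$U_\nu=I_{k_1}\cup R_1\mathbb N\cup\dots\cup R_q\mathbb N\cup(\tau+R_q\mathbb N),$$
where the last term is absent if $m=1$.

No number $Q_q(1+Pj)$ with $j\ge0$ lies in $I_{k_1}$, since it is at least $m$. Nor does it lie in any $R_i\mathbb N$, since its quotient by $Q_i$ is not divisible by $\pi_i$. In particular, $Q_q\notin U_\nu$.

Let $\nu'<\nu$, with first difference at position $i$.

- If $i\le q$, then $R_i'$ divides $Q_i$. So $R_i'\mathbb N$ contains $Q_q$, every $R_j\mathbb N$ with $j\ge i$, and the last term of $U_\nu$. The other terms are unchanged.
- If $i=q+1$, only $\tau$ changes. It decreases by a multiple of $R_q$, and $\tau'\notin U_\nu$.

In both cases $U_\nu\subsetneq U_{\nu'}$. Follow these languages by the finite languages $I_{k_1},\dots,I_1$. This chain on $\Lambda$ has last index $\omega^q$ if $m=1$, and $\omega^{q+1}+(m-2)$ if $m\ge2$.

Apply Lemma 7(b), with $\delta=\omega^e$, to the one-term sequence $(\lambda)$, and add one for the root. We obtain
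$$\varepsilon\ge\omega^q+1\quad(m=1),\qquad \varepsilon\ge\omega^e+\omega^{q+1}+(m-1)\quad(m\ge2).$$
This completes the proof of Theorem 1. ∎

The difference between the two ordinals has a direct meaning for learners.

**Corollary 5.1.** *Let $|\Sigma|\ge2$ and $q\ge1$. Among consistent learners for $\mathrm{Sec}(*,q,1)$ whose guesses are always subsets of the target, and may lie outside the class, the least mind change bound is $\omega^q$. For $q\ge3$ this exceeds the unrestricted optimum $\omega^{q-1}+\omega^2$.*

*Proof.* Remark 4.1 gives the upper bound. Suppose such a learner has bound $\alpha$. Let $T'$ be the tree of elastic sequences that are contained in some language of the class. All other elastic sequences have rank $0$.

If $\sigma w\in T'$ and $\sigma$ is nonempty, the guess on $\sigma$ is contained in the language of a witness for $w$. It therefore misses $w$, while the next guess contains $w$. So the counter decreases along $T'$ after the first word. By Lemma 1(a), every one-term sequence has rank at most $1+\alpha$. Hence $\omega^q+1=\varepsilon\le1+\alpha+1$, which forces $\alpha\ge\omega^q$. ∎

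## 6 Concluding Remarks

We have determined the elasticity and the mind change complexity of $\mathrm{Sec}(*,q,m)$ for all $q,m\ge1$ and every finite alphabet. Dimension has no effect on the mind change complexity. With two or more letters and $q\ge2$, the leading term of the optimal bound is already forced by regular languages.

The optimal learner stores its data and searches exhaustively, so it does not replace the algorithms of [4, 13] where time or memory is the concern. We leave open the optimal bound for iterative learners. Our lower bounds on elasticity in the last two rows use dimension $q+1$, and we also leave open the elasticity in smaller dimensions.

## References

1. Y. Akama. Set systems: order types, continuous nondeterministic deformations, and quasi-orders. arXiv:1106.5294, 2011.
2. A. Ambainis, S. Jain, A. Sharma. Ordinal mind change complexity of language identification. *Theoretical Computer Science* 220, 1999.
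3. L. Becerra-Bonache. Learning $SEC_p$ languages from only positive data. *Triangle* 8, 2012.
4. L. Becerra-Bonache, J. Case, S. Jain, F. Stephan. Iterative learning of simple external contextual languages. ALT 2008; *Theoretical Computer Science* 411, 2010.
5. D. H. J. de Jongh, R. Parikh. Well-partial orderings and hierarchies. *Indagationes Mathematicae* 39, 1977.
6. R. Freivalds, C. H. Smith. On the role of procrastination in machine learning. *Information and Computation* 107, 1993.
7. E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.
8. S. Jain, A. Sharma. Elementary formal systems, intrinsic complexity, and procrastination. *Information and Computation* 132, 1997.
9. M. Kudlek, C. Martín-Vide, A. Mateescu, V. Mitrana. Contexts and the concept of mild context-sensitivity. *Linguistics and Philosophy* 26, 2003.
10. W. Luo, O. Schulte. Mind change efficient learning. COLT 2005; *Information and Computation* 204, 2006.
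11. S. Marcus. Contextual grammars. *Revue Roumaine de Mathématiques Pures et Appliquées* 14, 1969.
12. T. Motoki, T. Shinohara, K. Wright. The correct definition of finite elasticity: corrigendum to identification of unions. COLT 1991.
13. T. Oates, T. Armstrong, L. Becerra-Bonache, M. Atamas. Inferring grammars for mildly context sensitive languages in polynomial-time. ICGI 2006, LNAI 4201.
14. R. Parikh. On context-free languages. *Journal of the ACM* 13, 1966.
15. T. Shinohara. Rich classes inferable from positive data: length-bounded elementary formal systems. *Information and Computation* 108, 1994.
16. K. Wright. Identification of unions of languages drawn from an identifiable class. COLT 1989.
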